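\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{High-Accuracy Quadratic Optimization with Indicators for Well-Conditioned Stieltjes Matrices: Almost-Linear Time on Grids, Almost-Quadratic Time on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quadratic Optimization with Indicators for Stieltjes Matrices}
\institute{}
\maketitle

\begin{abstract}
We study convex quadratic optimization with $n$ indicator variables when the Hessian is a Stieltjes matrix with $m$ nonzero entries and condition number $\mathcal{O}(\kappa)$. The problem can be solved in $\mathcal{O}(n^2)$ time on trees. On general graphs, known high-accuracy methods use general submodular minimization. We give a deterministic algorithm that attains a normalized additive error $\varepsilon$ in time $(\sqrt{\kappa}\,mn)^{1+o(1)}$ on every graph, and in time $(\kappa^{(p+1)/2}n)^{1+o(1)}$ on graphs with volume growth of fixed degree $p$, such as $p$-dimensional grids. Both bounds omit only factors polylogarithmic in $n\kappa/\varepsilon$. They hold for all data and need no treewidth or margin assumption. If the data are polynomially bounded and carry independent noise of inverse-polynomial magnitude, the algorithm finds the exact optimal support with high probability. The proof rests on a growth inequality: the suboptimality of a point bounds the squared distances of its coordinates from fixed sets of $\mathcal{O}(n)$ values. The algorithm exploits these sets, without knowing them, through a logarithmic number of minimum-cost flows and a polylogarithmic number of maximum flows.
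\end{abstract}

\section{Introduction}
Let $Q\in\R^{n\times n}$ be symmetric and positive definite with $n\ge2$, and let $c\in\R^n$ and $\lambda\in\R^n_+$. This paper concerns the mixed-integer quadratic program
\begin{subequations}\label{eq:miqp}
\begin{align}
\min_{x\in\R^n,\,z\in\{0,1\}^n}\quad &\tfrac12x^\top Qx+c^\top x+\lambda^\top z\\
\text{s.t.}\quad &x_i(1-z_i)=0,\qquad i=1,\dots,n,
\end{align}
\end{subequations}
when $Q$ is a \emph{Stieltjes} matrix, that is, $Q_{ij}\le0$ for $i\ne j$. We scale the variables so that $Q_{ii}=1$. The signs of $x$ and $c$ are unrestricted. Eliminating $z$ leaves the objective
\[
F(x)=f(x)+\sum_{i:\,x_i\neq0}\lambda_i,\qquad f(x)=\tfrac12x^\top Qx+c^\top x,
\]
whose minimum we denote by $F^\star$.

Bhathena, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz~\cite{trees} solve Problem~\eqref{eq:miqp} in $\mathcal{O}(n^2)$ time when the support graph of $Q$ is a tree, and they observe nearly linear running times. Such a matrix becomes Stieltjes after sign changes of the variables. We show that for well-conditioned matrices, the Stieltjes property alone allows comparable running times at high accuracy.

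Let $d_i$ be the number of nonzeros in row $i$ of $Q$, and let $m=\sum_id_i$. Let $B_r(i)$ be the set of nodes within distance $r$ of $i$ in the support graph. The algorithm receives an accuracy $\varepsilon\in(0,1]$ and positive bounds
\[
\kappa\ge\|Q^{-1}\|_2,\qquad C\ge\|c\|_2 .
\]
The norm $\|Q^{-1}\|_2$ is within a factor two of the condition number of $Q$. We write $M=n\kappa/\varepsilon$ throughout.

\begin{theorem}\label{thm:main}
Let $Q$ be Stieltjes with unit diagonal, and put
\[
r=\lceil5\sqrt\kappa\,\ln M\rceil,\qquad V=\sum_{i=1}^nd_i\,|B_r(i)| .
\]
The deterministic Algorithm~\ref{alg:main} returns a point $x$ with $F(x)\le F^\star+\varepsilon C^2$ in time $(\sqrt\kappa\,V)^{1+o(1)}\log^{\mathcal{O}(1)}M$.
\end{theorem}

\begin{corollary}\label{cor:main}
Up to a factor $\log^{\mathcal{O}(1)}M$, the running time in Theorem~\ref{thm:main} is
\begin{enumerate}
\item $(\sqrt\kappa\,mn)^{1+o(1)}$ for every support graph;
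\item $(\kappa^{(p+1)/2}n)^{1+o(1)}$ if $|B_t(i)|\le at^p$ for all $i$ and $t\ge1$, with $a,p$ fixed.
\end{enumerate}
\end{corollary}

Because the dependence on $1/\varepsilon$ is polylogarithmic, very little noise is enough to make the output exact. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest entries of $\lambda$.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, let $c$ be random. Suppose that each $c_i$, given the other entries, has a density bounded by $1/\sigma$, and that $\varepsilon C^2\le\lambda_{\min}/2$. Then the minimizer of $F$ is unique and the output has exactly its support, except with probability at most
\[
\Pr(\|c\|_2>C)+\frac{4n\varepsilon C^2}{\sigma\sqrt{\lambda_{\min}}}.
\]
\end{theorem}

If $C/\sigma$ and $C/\sqrt{\lambda_{\min}}$ are polynomial in $n$, one can therefore take $\varepsilon=n^{-\mathcal{O}(1)}$. Larger noise also speeds up the same algorithm on graphs of arbitrary growth. Let $\kappa_\infty=\|Q^{-1}\|_\infty$ and $\tau=\sqrt{2\lambda_{\max}}$.

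\begin{theorem}\label{thm:noise}
In the setting of Theorem~\ref{thm:main}, let $c$ be random. Suppose that the laws of $c$ and $c-\theta\one$ are within total variation distance $L|\theta|$ for every $\theta\in\R$. For every $\rho\in(0,1)$, with probability at least $1-\rho-\Pr(\|c\|_2>C)$, the running time is
\[
\Bigl(m\sqrt{\kappa_\infty(1+\tau L)/\rho}\Bigr)^{1+o(1)}\log^{\mathcal{O}(1)}M .
\]
\end{theorem}

Independent $\mathcal{N}(0,\sigma^2)$ noise gives $L\le\sqrt n/\sigma$. A single independent offset, uniform on an interval of length $\sigma$ and added to every entry, gives $L\le1/\sigma$. For fixed $\kappa_\infty$, $\tau/\sigma$ and $\rho$, and polynomial $M$, the running times are then $(mn^{1/4})^{1+o(1)}$ and $m^{1+o(1)}$, respectively.

\subsection{Gaussian Markov random fields}
Suppose that a sparse and smooth signal on a graph with edge set $E$ is observed with Gaussian noise. Its $\ell_0$-penalized estimate~\cite{agh} solves
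\begin{equation}\label{eq:gmrf}
\min_x\ \sum_{i}(y_i-x_i)^2+w\sum_{ij\in E}(x_i-x_j)^2+\sum_{i:\,x_i\ne0}\lambda_i ,
\end{equation}
where $y$ is the observation and $w\ge0$ controls smoothness. The Hessian is Stieltjes. After normalizing its diagonal, one can take $\kappa=1+wD$, where $D$ is the maximum degree.

For time series the graph is a path, and dynamic programming applies. For images and spatial data it is typically a grid of dimension two or three, whose treewidth is polynomial in $n$. For fixed $w$, Corollary~\ref{cor:main} solves~\eqref{eq:gmrf} on these grids to any inverse-polynomial accuracy in $n^{1+o(1)}$ time. The observation noise of the model supplies the randomness that Theorem~\ref{thm:exact} needs.

\subsection{Related work}
Polynomial solvability for Stieltjes matrices is due to Atamt\"urk and G\'omez~\cite{ag} under sign restrictions, and to Han, G\'omez and Pang~\cite{hgp} in general. Both reduce the problem to submodular minimization, where each function evaluation is a convex quadratic program. The weakly polynomial method of~\cite{lsw} takes $\tilde{\mathcal{O}}(n^2)$ evaluations and $\tilde{\mathcal{O}}(n^3)$ further operations.

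Faster methods rely on small separators. The tree algorithm of~\cite{trees} is exact for all data and does not depend on $\kappa$, so our results do not supersede it on trees. Its extension in~\cite{structured} runs in linear time under conditions on treewidth, volume growth and a margin parameter. Choi et al.~\cite{dd} build approximate decision diagrams under polynomial volume growth and bounded boundary size. Fattahi and G\'omez~\cite{fg} give formulations for banded matrices that are exact with high probability. These three works allow arbitrary signs in $Q$, but their width assumptions exclude large two-dimensional grids.

A different approach discretizes the variables. The discrete problem is a minimum cut in a layered network~\cite{hochbaum,ishikawa}, and it can also be treated by first-order methods~\cite{als,bach}. For nonconvex separable terms such as ours, these methods take time polynomial in $1/\varepsilon$. To our knowledge, no earlier algorithm with polylogarithmic dependence on $1/\varepsilon$ attains either bound of Corollary~\ref{cor:main}.

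We use several known ideas. The lattice of sign patterns follows~\cite{hgp}, monotonicity of minimizers is due to Topkis~\cite{topkis}, and mixtures of greedy lower bounds are due to Edmonds~\cite{edmonds}. Repeatedly approximating a residual submodular function by a cut function is the strategy of Axiotis et al.~\cite{axiotis}. Flows in layered networks are stored through their marginals in~\cite{ajanthan}. Comparing an adaptive method with the smallest certificate is classical in univariate global optimization~\cite{hjl}. The new ingredients are the growth inequality of Section~\ref{sec:small}, the sparse networks of Section~\ref{sec:network}, and the selection of meshes by minimum-cost flow in Section~\ref{sec:refine}.

\subsection{Preliminaries and notations}
The support graph $\supp(Q)$ has an edge $ij$ whenever $i\ne j$ and $q_{ij}:=-Q_{ij}>0$. Its edge set is $E$. We write $[P]$ for the indicator of a statement $P$, and $t_+=\max\{t,0\}$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Since $Q$ is Stieltjes, $f$ is submodular:
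\begin{equation}\label{eq:sub}
f(x)+f(y)\ge f(x\wedge y)+f(x\vee y).
\end{equation}
The same holds for $F$, which differs from $f$ by a separable function. We write
\[
G(x)=F(x)-F^\star .
\]

The matrix $A=I-Q$ is nonnegative and satisfies $A\preceq I$. Hence $|v^\top Av|\le|v|^\top A|v|\le\|v\|_2^2$ for all $v$, and $\|Q\|_2\le2$.

We divide $x$ and $c$ by $\kappa C$, and $\lambda$ by $(\kappa C)^2$. From now on $\|c\|_2\le1/\kappa$, and the target error is
\[
\bar\Delta=\varepsilon/\kappa^2\le 1 .
\]
A minimizer of $f$ over a closed convex cone satisfies $x^\top Qx=-c^\top x$, so its norm is at most one. In particular, every minimizer of $F$ lies in $[-1,1]^n$. Since $f\ge-1/2$ and $F^\star\le0$, replacing $\lambda_i$ by $\min\{\lambda_i,2\}$ changes neither $F^\star$ nor the set of points within $\bar\Delta$ of it. We make this replacement, so that $F\le4n$ on $[-1,1]^n$.

Running times count arithmetic operations and comparisons. Our flow problems have integer data of $\mathcal{O}(\log M)$ bits, and we solve them by the following result, a deterministic version of~\cite{chen}.

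\begin{theorem}[van den Brand et al.~\cite{brand}]\label{thm:flow}
In a network with $k$ arcs and integral demands, capacities and costs bounded by $U\ge2$, an exact minimum-cost flow, and hence a maximum flow, can be computed deterministically in time $k^{1+o(1)}\log^2U$.
\end{theorem}

\section{Discretization over meshes}\label{sec:mesh}

\begin{definition}
A \textbf{mesh} is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_n$ of finite sets with $\{-1,0,1\}\subseteq\Gamma_i\subset[-1,1]$. Its \textbf{size} is $\|\Gamma\|=\sum_id_i|\Gamma_i|$. A \textbf{cell} of $\Gamma_i$ is a closed interval between consecutive points. For $\alpha\in[-1,1]$, $h^\Gamma_i(\alpha)$ is the length of the longest cell of $\Gamma_i$ that contains $\alpha$.
\end{definition}

Given $x\in[-1,1]^n$, round each coordinate that is not a mesh point to an endpoint of its cell, independently and without bias. We call the resulting point $a\in\Gamma$ the \emph{random rounding} of $x$.

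\begin{lemma}\label{lem:round}
The random rounding satisfies $\E F(a)\le F(x)+\frac18\sum_ih_i^\Gamma(x_i)^2$.
\end{lemma}
\begin{proof}
We have $\E f(a)=f(x)+\frac12\sum_i\mathrm{Var}(a_i)$ and $\mathrm{Var}(a_i)\le h_i^\Gamma(x_i)^2/4$. Zero coordinates stay zero, so the penalty does not increase.\qed
\end{proof}

To guarantee error $\Delta$ through this lemma, a uniform mesh needs about $\sqrt{n/\Delta}$ points per coordinate. For a convex objective one would refine only near the current solution. This fails here, because many separated solutions may remain competitive at every accuracy.

\begin{example}\label{ex:chain}
Let $\supp(Q)$ be the path $1,\dots,n$, and let $c<0$. Let $x^k$ minimize $f$ over the vectors supported on $\{1,\dots,k\}$, and set $\lambda_k=f(x^{k-1})-f(x^k)$. The minimum of $f$ is a submodular function of the support~\cite{ag}, and $-\lambda$ is one of its greedy vectors. Hence $F\ge0$, and all of $x^0,\dots,x^n$ are optimal. For $k\ge i$, the values $x_i^k$ are strictly increasing in $k$. Thus the optimal solutions use $\Theta(n^2)$ coordinate values in total.
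\end{example}

Section~\ref{sec:alg} shows that no instance needs many more values than this example, and that a suitable mesh can be found in time almost linear in its size. Section~\ref{sec:random} treats random data.

\section{Adaptive algorithm}\label{sec:alg}
A mesh may be coarse wherever the objective is far from optimal. We ask that the suboptimality of each point pay for its own rounding error.

\begin{definition}
A mesh $\Gamma$ is \textbf{$\Delta$-accurate} if
\begin{equation}\label{eq:acc}
\sum_{i=1}^nh_i^\Gamma(x_i)^2\le G(x)+\Delta\qquad\text{for all }x\in[-1,1]^n.
\end{equation}
The smallest size of a $\Delta$-accurate mesh is denoted by $N^\star(\Delta)$.
\end{definition}

The function $N^\star$ is nonincreasing, and $N^\star\ge3m$. Applying Lemma~\ref{lem:round} at a minimizer shows that a $\Delta$-accurate mesh contains a point with $G\le\Delta/8$. Our first proposition, proved in Section~\ref{sec:small}, states that small accurate meshes exist.

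\begin{proposition}\label{prop:small}
With $V$ as in Theorem~\ref{thm:main}, $N^\star(\bar\Delta)=\mathcal{O}(\sqrt\kappa\,V\log M)$.
\end{proposition}

To optimize over a mesh, write $\Gamma_i=\{g_{i,0}<\dots<g_{i,\ell_i}\}$ and put $g_{i,\ell_i+1}=+\infty$.

\begin{definition}
A \textbf{layered network} for $\Gamma$ has nodes $(i,s)$ for $0\le s\le\ell_i+1$. All nodes $(i,0)$ are identified with the source, and all nodes $(i,\ell_i+1)$ with the sink. Each mesh point $g_{i,s}$ has a forward arc from $(i,s)$ to $(i,s+1)$, and a reverse arc of capacity $6m$. Further arcs, called cross arcs, are allowed. For $a\in\Gamma$, let $H(a)$ be the capacity of the arcs leaving
\[
X(a)=\{(i,s):a_i\ge g_{i,s}\}.
\]
\end{definition}

The sets $X(a)$ are exactly the source--sink cuts that no reverse arc leaves. The standard exact representation of $F$ has $\Theta(\ell_i\ell_j)$ cross arcs for each edge $ij$, which is too many for us. In Section~\ref{sec:network} we construct a sparse approximate one.

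\begin{proposition}\label{prop:network}
Let $\Gamma$ be a mesh and $0<\zeta\le m$. Put $F_\Gamma=\min_{a\in\Gamma}F(a)$ and $\Lambda=\log(m\|\Gamma\|/\zeta)$. One can construct a layered network with $\mathcal{O}(\|\Gamma\|\Lambda)$ arcs such that
\begin{equation}\label{eq:H}
\tfrac12\bigl(F(a)-F_\Gamma\bigr)-\zeta\le H(a)\le F(a)-F_\Gamma+3\zeta\qquad\text{for all }a\in\Gamma .
\end{equation}
Its capacities are at most $6m$ and are multiples of a power of two $u\ge\zeta/(2\|\Gamma\|)$. The construction takes $\mathcal{O}(\Lambda)$ maximum flows in networks of the same kind, and $\|\Gamma\|\Lambda^{\mathcal{O}(1)}$ other operations.
\end{proposition}

The third proposition, proved in Section~\ref{sec:refine}, improves the accuracy of a mesh while keeping its size under control.

\begin{proposition}\label{prop:refine}
Given a $\Delta$-accurate mesh $\Gamma$ with $\Delta\le2n$, Algorithm~\ref{alg:refine} returns a $(\Delta/2)$-accurate mesh $\Gamma^+$ with
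\[
\|\Gamma^+\|\le\tfrac12\|\Gamma\|+2017\,N^\star(\Delta).
\]
\end{proposition}

\begin{algorithm}[h]
\caption{Adaptive algorithm}\label{alg:main}
\textbf{Input:} A normalized instance and the target error $\bar\Delta$\\
\textbf{Output:} A point $a$ with $G(a)\le\bar\Delta$
\begin{algorithmic}[1]
\State $\Gamma\gets\{-1,0,1\}^n$ and $\Delta\gets2^{\lceil\log_2n\rceil}$
\While{$\Delta>\bar\Delta$}
\State Replace $\Gamma$ by the output of Algorithm~\ref{alg:refine}, and set $\Delta\gets\Delta/2$
\EndWhile
\State Build the network of Proposition~\ref{prop:network} for $\Gamma$ and $\zeta=\Delta/64$
\State \Return the point $a\in\Gamma$ given by a minimum cut
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Algorithm~\ref{alg:main} returns a point with $G\le\bar\Delta$ in time
\[
N^\star(\bar\Delta)^{1+o(1)}\log^{\mathcal{O}(1)}M .
\]
\end{theorem}
\begin{proof}
The initial mesh is $n$-accurate and has size $3m$. By Proposition~\ref{prop:refine} and induction, the current mesh is always $\Delta$-accurate and has size at most $4034\,N^\star(\bar\Delta)$. By~\eqref{eq:H}, the final minimum cut has capacity at most $3\zeta<6m$, so it is of the form $X(a)$. Moreover,
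\[
F(a)\le F_\Gamma+8\zeta\le F^\star+\Delta/8+\Delta/8 .
\]

There are $\mathcal{O}(\log M)$ iterations. Each applies Proposition~\ref{prop:network} to a mesh at most four times larger than $\Gamma$, and then computes one minimum-cost flow. After $j$ iterations all mesh points are multiples of $4^{-j}$. Hence $\Lambda=\mathcal{O}(\log M)$, and after scaling by a power of two, all flow data are integers bounded by $M^{\mathcal{O}(1)}$. Theorem~\ref{thm:flow} gives the running time.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.} The theorem follows from Theorem~\ref{thm:adaptive} and Proposition~\ref{prop:small}. For the corollary, note that $V\le mn$ always, and that $V\le a^2nr^p$ under the growth condition.\qed

\subsection{Small accurate meshes}\label{sec:small}
We first show that quadratic growth away from a few values gives a small mesh.

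\begin{lemma}\label{lem:geo}
Let $0<\Delta\le1$. Suppose that nonempty finite sets $Y_i\subset\R$ and numbers $K_i\ge1$ satisfy
\[
G(x)+\Delta/2\ge\sum_i\dist(x_i,Y_i)^2/K_i\qquad\text{for all }x\in[-1,1]^n .
\]
Then $N^\star(\Delta)=\mathcal{O}\bigl(\log(2n/\Delta)\sum_id_i|Y_i|\sqrt{K_i}\bigr)$.
\end{lemma}
\begin{proof}
Projecting $Y_i$ onto $[-1,1]$ preserves the hypothesis, so assume that $Y_i\subseteq[-1,1]$. Put $\eta=\sqrt{\Delta/(2n)}$ and $\gamma_i=(2K_i)^{-1/2}$. Let $\Gamma_i$ consist of $-1,0,1$ and all points
\[
y\pm\eta\bigl((1+\gamma_i)^t-1\bigr),\qquad y\in Y_i,\quad t=0,1,2,\dots,
\]
that lie in $[-1,1]$. This mesh has the stated size. The points generated by the element of $Y_i$ nearest to $\alpha$ already ensure that $h_i^\Gamma(\alpha)\le\gamma_i(\dist(\alpha,Y_i)+\eta)$. Hence $h_i^\Gamma(\alpha)^2\le\dist(\alpha,Y_i)^2/K_i+\eta^2$, and summing over $i$ gives~\eqref{eq:acc}.\qed
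\end{proof}

For a sign pattern $s\in\{-1,0,1\}^n$, let $O(s)$ be the cone in which $x_i\le0$, $x_i=0$ or $x_i\ge0$ according as $s_i=-1$, $0$ or $1$. Let $x(s)$ be the unique minimizer of $f$ on $O(s)$. By strong convexity,
\begin{equation}\label{eq:strong}
f(y)\ge f(x(s))+\frac1{2\kappa}\|y-x(s)\|_2^2\qquad\text{for }y\in O(s).
\end{equation}
A \emph{chain} $\pi$ is a sequence of sign patterns $s^0=-\one,s^1,\dots,s^{2n}=\one$ in which each step raises one coordinate by one. Write $Z_i^\pi=\{x_i(s^k):0\le k\le2n\}$.

\begin{lemma}\label{lem:growth}
There is a probability distribution on chains such that
\[
G(x)\ge\frac1{2\kappa}\,\E_\pi\sum_i\dist(x_i,Z_i^\pi)^2\qquad\text{for all }x\in\R^n .
\]
\end{lemma}
\begin{proof}
Fix a chain and write $x^k=x(s^k)$. We have $x^{k-1}\wedge x^k\in O(s^{k-1})$ and $x^{k-1}\vee x^k\in O(s^k)$. Inequality~\eqref{eq:sub} and uniqueness of the minimizers therefore give $x^{k-1}\le x^k$.

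Let $x\in\R^n$ and $s=\sign(x)$. Define the truncations
\[
y^0=x\wedge x^0,\qquad y^k=(x\wedge x^k)\vee x^{k-1}\quad(1\le k\le2n),\qquad y^{2n+1}=x\vee x^{2n}.
\]
Apply~\eqref{eq:sub} to the pairs $(x\wedge x^k,x^{k-1})$ for $1\le k\le 2n$, and to $(x,x^{2n})$. The sum telescopes to
\begin{equation}\label{eq:tele}
f(x)\ge f(y^0)+\sum_{k=1}^{2n+1}\bigl(f(y^k)-f(x^{k-1})\bigr).
\end{equation}

Clearly $y^0\in O(s^0)$ and $y^{2n+1}\in O(s^{2n})$. Suppose that step $k$ raises coordinate $j_k$ to the value $t_k\in\{0,1\}$. We claim that $y^k\in O(s^k)$ if $s_{j_k}\ge t_k$, and that $y^k\in O(s^{k-1})$ otherwise. The two cones impose the same constraints on the other coordinates, and these hold because $x^{k-1}\le y^k\le x^k$. For $j=j_k$ there are two cases.
\begin{itemize}
\item If $t_k=0$, then $y^k_j\le x^k_j=0$, with equality when $s_j\ge0$.
\item If $t_k=1$, then $y^k_j\ge x^{k-1}_j=0$, with equality when $s_j\le0$.
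\end{itemize}
This proves the claim.

Now apply~\eqref{eq:strong} to every $y^k$ in~\eqref{eq:tele}. For each $i$, some truncation has $i$-th coordinate $x_i$, and this coordinate contributes at least $\dist(x_i,Z_i^\pi)^2$ to the squared norms. Thus
\begin{equation}\label{eq:onechain}
F(x)\ge\Phi^\pi(s)+\frac1{2\kappa}\sum_i\dist(x_i,Z_i^\pi)^2,
\end{equation}
where
\[
\Phi^\pi(s)=f(x^0)+\sum_{k=1}^{2n}[s_{j_k}\ge t_k]\bigl(f(x^k)-f(x^{k-1})\bigr)+\sum_i\lambda_i|s_i| .
\]
The function $\Phi^\pi$ is separable in $s$, and $\Phi^\pi(s^k)\ge F(x^k)\ge F^\star$ for every $k$.

Take any distribution on sign patterns. Generating all coordinates from one uniform variable, through their quantile functions, gives a distribution with the same marginals and a totally ordered support. Extend this support to a chain $\pi$. By separability, $\E_s\Phi^\pi(s)\ge F^\star$ under the original distribution as well. The minimax theorem now gives a distribution on chains with $\E_\pi\Phi^\pi(s)\ge F^\star$ for every $s$. Averaging~\eqref{eq:onechain} completes the proof.\qed
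\end{proof}

Each set $Z_i^\pi$ has at most $2n+1$ elements. Steps far from $i$ move coordinate $i$ very little, as the following weighted estimate in the style of Agmon~\cite{agmon} shows.

\begin{lemma}\label{lem:decay}
If $s$ and $s'$ agree on $B_r(i)$, then $|x_i(s)-x_i(s')|\le4\sqrt\kappa\,e^{-r/\sqrt{2\kappa}}$.
\end{lemma}
\begin{proof}
Let $\delta=x(s')-x(s)$, so that $\|\delta\|_2\le2$. For $j\in B_r(i)$, both problems restrict coordinate $j$ to the same interval. Adding their optimality conditions in that coordinate gives $\delta_j(Q\delta)_j\le0$.

Put $\beta=(2\kappa)^{-1/2}$, $\omega_j=e^{-\beta\,\dist(i,j)}$ and $v_j=\omega_j\delta_j$. Expanding both sides shows that
\[
v^\top Qv=\sum_j\omega_j^2\delta_j(Q\delta)_j+\sum_{jk\in E}q_{jk}\delta_j\delta_k(\omega_j-\omega_k)^2 .
\]
The first sum is at most $e^{-2\beta r}\|\delta\|_2\|Q\delta\|_2\le8e^{-2\beta r}$. On every edge we have $(\omega_j-\omega_k)^2\le2\beta^2\omega_j\omega_k$, so the second sum is at most $\beta^2|v|^\top A|v|\le\|v\|_2^2/(2\kappa)$. Since $v^\top Qv\ge\|v\|_2^2/\kappa$, we obtain $\delta_i^2\le\|v\|_2^2\le16\kappa e^{-2\beta r}$.\qed
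\end{proof}

\paragraph{Proof of Proposition~\ref{prop:small}.}
Let $\eta=\sqrt{\bar\Delta/n}$. Since $4\sqrt\kappa/\eta\le4M^{3/2}\le M^{7/2}$, our choice of $r$ makes the bound of Lemma~\ref{lem:decay} at most $\eta$. Along a chain, the pattern on $B_r(i)$ changes $2|B_r(i)|$ times. Hence there is a nonempty set $Y_i^\pi$ of at most $3|B_r(i)|$ points such that every element of $Z_i^\pi$ is within $\eta$ of $Y_i^\pi$.

We next remove the dependence on $\pi$. Let $\nu_i$ be the expected counting measure of $Y_i^\pi$ under the distribution of Lemma~\ref{lem:growth}. Let $Y_i$ consist of the points at which the distribution function of $\nu_i$ first reaches $\frac12,1,\frac32,\dots$. Then $1\le|Y_i|\le6|B_r(i)|$, and every component of $\R\setminus Y_i$ has $\nu_i$-measure at most $\frac12$.

If $x_i\notin Y_i$, then with probability at least $\frac12$ the set $Y_i^\pi$ misses the component containing $x_i$. In that event $\dist(x_i,Z_i^\pi)\ge\dist(x_i,Y_i)-\eta$. Using $(t-\eta)_+^2\ge t^2/2-\eta^2$ for $t\ge0$, we conclude that
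\[
G(x)\ge\frac1{4\kappa}\sum_i\bigl(\dist(x_i,Y_i)-\eta\bigr)_+^2\ge\frac1{8\kappa}\sum_i\dist(x_i,Y_i)^2-\frac{\bar\Delta}{4}.
\]
Lemma~\ref{lem:geo} with $K_i=8\kappa$ finishes the proof.\qed

\medskip
With $Y_i^\pi=Z_i^\pi$ and $\eta=0$, the same argument gives sets $Y_i$ of at most $4n+2$ values such that
\[
F(x)\ge F^\star+\frac1{4\kappa}\sum_i\dist(x_i,Y_i)^2\qquad\text{for all }x\in\R^n.
\]
On arbitrary graphs, this inequality takes over the role that the linear bound on the number of quadratic pieces plays for trees in~\cite{trees}.

\subsection{Sparse layered networks}\label{sec:network}
A \emph{decomposition} of $F$ on $\Gamma$ is an identity
\begin{equation}\label{eq:dec}
F(a)=K+\sum_i\psi_i(a_i)+\sum_{ij\in E}D_{ij}(a_i,a_j)\qquad(a\in\Gamma)
\end{equation}
in which $K\ge-m$, all $\psi_i$ and $D_{ij}$ are nonnegative, and
\[
D_{ij}(\alpha,\beta)=p_{ij}(\alpha)+p_{ji}(\beta)-q_{ij}\alpha\beta .
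\]
It is stored in $\mathcal{O}(\|\Gamma\|)$ numbers. Since $F\le4n$, the nonnegative terms sum to at most $5m$. An initial decomposition is
\[
\psi_i(\alpha)=1+\tfrac12\alpha^2+c_i\alpha+\lambda_i[\alpha\ne0],\quad D_{ij}=q_{ij}(1-\alpha\beta),\quad K=-n-\sum_{ij\in E}q_{ij}.
\]

\begin{lemma}\label{lem:hinge}
In any decomposition, $D_{ij}(\alpha,\beta)$ is the sum of a nonnegative function of $\alpha$, a nonnegative function of $\beta$, and
\begin{equation}\label{eq:hinge}
S(\alpha,\beta)=\sum_{s=1}^{\ell_i}w_s\Bigl([\alpha\ge g_{i,s}]\,(b_s-\beta)_++[\alpha<g_{i,s}]\,(\beta-b_s)_+\Bigr)
\end{equation}
for some $w_s>0$ and $b_s\in\R$. This representation can be computed with $\mathcal{O}(\ell_i+\ell_j)$ operations.
\end{lemma}
\begin{proof}
Write $q=q_{ij}$ and $g_s=g_{i,s}$. Let $P$ be the lower convex envelope of $p_{ij}$ on $\Gamma_i$. For each $\beta\in\Gamma_j$, the map $\alpha\mapsto q\alpha\beta-p_{ji}(\beta)$ is an affine minorant of $p_{ij}$, and hence of $P$. Thus
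\[
\tilde D(\alpha,\beta):=P(\alpha)+p_{ji}(\beta)-q\alpha\beta\ge0,
\]
and $D_{ij}-\tilde D=p_{ij}-P$ is a nonnegative function of $\alpha$.

Put $w_s=q(g_s-g_{s-1})$ and $b_s=(P(g_s)-P(g_{s-1}))/w_s$. When $\alpha$ moves from $g_{s-1}$ to $g_s$, both $\tilde D$ and $S$ change by $w_s(b_s-\beta)$. So $\tilde D-S$ depends only on $\beta$. By convexity the $b_s$ are nondecreasing, so for each $\beta$ some $\alpha\in\Gamma_i$ has $S(\alpha,\beta)=0$. Evaluating there shows that $\tilde D-S\ge0$. The envelope and these values of $\alpha$ are found by linear scans of the sorted points.\qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:network}.}
Let $u$ be the largest power of two not exceeding $\zeta/\|\Gamma\|$. For $v\ge0$, let $\langle v\rangle$ be the largest element of $\{0,u,2u,4u,\dots\}$ not exceeding $v$. Then $v/2-u\le\langle v\rangle\le v$.

\paragraph{Building a network from a decomposition.} Apply Lemma~\ref{lem:hinge} to each edge and move the univariate parts into $\psi_i$ and $\psi_j$. The result is again a decomposition, and every $D_{ij}$ now has the form~\eqref{eq:hinge}. Give the forward arc of $\alpha\in\Gamma_i$ the capacity $\langle\psi_i(\alpha)\rangle$.

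On $\Gamma_j$, the function $\beta\mapsto\langle w_s(b_s-\beta)_+\rangle$ is nonincreasing and at most $5m$, so it takes $\mathcal{O}(\Lambda)$ values. It is therefore a nonnegative combination of $\mathcal{O}(\Lambda)$ indicators $[\beta<g_{j,t}]$ with $1\le t\le\ell_j+1$, which we locate by binary search. A multiple of $[\alpha\ge g_{i,s}][\beta<g_{j,t}]$ is represented by a cross arc from $(i,s)$ to $(j,t)$. In the same way, $[\alpha<g_{i,s}]\langle w_s(\beta-b_s)_+\rangle$ is represented by $\mathcal{O}(\Lambda)$ cross arcs from nodes $(j,t)$, $0\le t\le\ell_j$, to $(i,s)$.

At most $\|\Gamma\|$ rounded terms are active at any $a\in\Gamma$. Hence
\begin{equation}\label{eq:HK}
\tfrac12\bigl(F(a)-K\bigr)-\zeta\le H(a)\le F(a)-K .
\end{equation}

\paragraph{Improving the decomposition.} Compute a maximum flow, and let $v$ be its value. Since $H\le5m$, a minimum cut has the form $X(a)$. By~\eqref{eq:HK}, $v\ge(F_\Gamma-K)/2-\zeta$.

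For every $a\in\Gamma$, the net flow out of $X(a)$ is $v$. We write this as
\[
v=\sum_i\varphi_i(a_i)+\sum_{ij\in E}\varphi_{ij}(a_i,a_j).
\]
Here $\varphi_i(\alpha)$ is the net flow on the forward and reverse arcs of $\alpha$, and $\varphi_{ij}$ is the net flow out of $X(a)$ on the cross arcs of edge $ij$. The capacity constraints give $\varphi_i\le\psi_i$ and $\varphi_{ij}\le D_{ij}$. Each cross arc contributes its flow times $[\text{tail}\in X(a)]-[\text{head}\in X(a)]$, so $\varphi_{ij}$ is a function of $a_i$ plus a function of $a_j$. Both are computed by prefix sums.

It follows that $K+v$, $\psi_i-\varphi_i$ and $D_{ij}-\varphi_{ij}$ form a new decomposition. If the old gap $F_\Gamma-K$ was $\gamma$, the new gap is at most $\gamma/2+\zeta$. The initial gap is at most $m$, so after $\lceil\log_2(m/\zeta)\rceil$ rounds we have $0\le F_\Gamma-K\le3\zeta$. For the network built from this last decomposition, \eqref{eq:HK} implies~\eqref{eq:H}.\qed

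\subsection{Refinement algorithm}\label{sec:refine}
Splitting every cell improves the accuracy but multiplies the size. We instead try to merge the cells in pairs, and we split only where merging fails. Whether a merge succeeds is a global question, because all coordinates share the right-hand side of~\eqref{eq:acc}. However, a separable lower bound on a cut function holds exactly when a certain flow exists. One minimum-cost flow therefore makes all the decisions together.

\begin{algorithm}[h]
\caption{Refinement}\label{alg:refine}
\textbf{Input:} A $\Delta$-accurate mesh $\Gamma$, with $h_i=h_i^\Gamma$\\
\textbf{Output:} A $(\Delta/2)$-accurate mesh $\Gamma^+$
\begin{algorithmic}[1]
\State Form the \emph{fine} mesh $\Gamma'$ by splitting each cell of $\Gamma$ into four equal parts
\State Form the \emph{coarse} mesh $\bar\Gamma$ by merging consecutive cells of $\Gamma$ in pairs, separately on each side of $0$, leaving at most one cell unpaired per side; put $\bar h_i=h_i^{\bar\Gamma}$
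\State Build the network of Proposition~\ref{prop:network} for $\Gamma'$ and $\zeta=\Delta/64$
\For{$i=1,\dots,n$ and $\alpha\in\Gamma_i'$}
\State Put $R_i(\alpha)=h_i(\alpha)^2/8+2\bar h_i(\alpha)^2$
\State Add $3-R_i(\alpha)$ to the capacity of the forward arc of $\alpha$
\State Add a parallel \emph{toll arc} of capacity $2\bar h_i(\alpha)^2$ and unit cost $\lceil d_i/\bar h_i(\alpha)^2\rceil$
\EndFor
\State Send $3n-3\Delta/8$ units from source to sink at minimum cost, all other arcs being free; let $o_i(\alpha)$ be the flows on the toll arcs
\State \emph{Retain} a cell $J$ of $\bar\Gamma_i$ if $o_i(\alpha)\le\bar h_i(\alpha)^2$ for all $\alpha\in J\cap\Gamma_i'$
\State \Return the mesh obtained from $\bar\Gamma$ by adding the fine points of all cells that are not retained
\end{algorithmic}
\end{algorithm}

\paragraph{Proof of Proposition~\ref{prop:refine}.}
Since $h_i^{\Gamma'}\le h_i/4$, Lemma~\ref{lem:round} and the accuracy of $\Gamma$ give $F^\star\le F_{\Gamma'}\le F^\star+\Delta/128$. By~\eqref{eq:H}, the network built in Line~3 satisfies
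\begin{equation}\label{eq:HG}
G(a)/2-\Delta/32\le H(a)\le G(a)+\Delta/16\qquad(a\in\Gamma').
\end{equation}

All cells have length at most one, so $R_i\le3$ and the modified capacities are nonnegative. Suppose that the toll arcs are limited to given amounts $o_i(\alpha)$. Then $X(a)$ has capacity $H(a)+3n-\sum_i(R_i(a_i)-o_i(a_i))$, and every other cut has capacity at least $6m>3n$. By the max-flow min-cut theorem, the required flow exists if and only if
\begin{equation}\label{eq:feas}
H(a)+3\Delta/8\ge\sum_i\bigl(R_i(a_i)-o_i(a_i)\bigr)\qquad\text{for all }a\in\Gamma'.
\end{equation}

\paragraph{A cheap flow exists.} Let $\Gamma^\star$ be a $\Delta$-accurate mesh of size $N^\star=N^\star(\Delta)$. Let $\hat\Gamma$ be obtained by splitting each of its cells into four equal parts. Call $\alpha\in\Gamma_i'$ \emph{bad} if some coarse cell containing $\alpha$ has a point of $\hat\Gamma_i$ in its interior. There are at most $4|\Gamma_i^\star|$ such cells, and each contains at most nine fine points. So $\Gamma_i'$ has at most $36|\Gamma_i^\star|$ bad points.

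If $\alpha$ is not bad, every coarse cell containing it lies inside a cell of $\hat\Gamma_i$. Hence $\bar h_i(\alpha)\le h_i^{\Gamma^\star}(\alpha)/4$. Set $o_i=2\bar h_i^2$ at bad points and $o_i=0$ elsewhere. The accuracy of $\Gamma$ and $\Gamma^\star$ gives
\[
\sum_i\bigl(R_i(a_i)-o_i(a_i)\bigr)\le\frac18\sum_ih_i(a_i)^2+\frac18\sum_ih_i^{\Gamma^\star}(a_i)^2\le\frac{G(a)+\Delta}{4}.
\]
Together with~\eqref{eq:HG} and $G\ge0$, this proves~\eqref{eq:feas}. A bad point of $\Gamma_i'$ costs at most $4d_i$. The flow problem is therefore feasible, and its optimal cost is at most $144N^\star$.

\paragraph{Size.} From now on $o$ denotes the optimal toll flow. A point with $o_i(\alpha)>\bar h_i(\alpha)^2$ contributes at least $d_i$ to the cost. It lies in at most two coarse cells, each of which has at most seven interior fine points. Also $|\bar\Gamma_i|\le|\Gamma_i|/2+3/2$. Consequently
\[
\|\Gamma^+\|\le\tfrac12\|\Gamma\|+\tfrac32m+14\cdot144N^\star\le\tfrac12\|\Gamma\|+2017N^\star .
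\]

\paragraph{Accuracy.} Fix $x\in[-1,1]^n$, and let $a$ be its random rounding to $\Gamma'$. Let $k_i$ be the length of the longest retained cell containing $x_i$, or zero if there is none. Then $h_i^{\Gamma^+}(x_i)\le\max\{h_i(x_i)/4,k_i\}$.

Every cell of $\Gamma_i$ or $\bar\Gamma_i$ that contains $x_i$ also contains $a_i$. Moreover, $o_i\le2\bar h_i^2$ everywhere, and $o_i\le\bar h_i^2$ on retained cells. Hence
\[
R_i(a_i)-o_i(a_i)\ge h_i(x_i)^2/8+k_i^2 .
\]
The optimal flow satisfies~\eqref{eq:feas}. Combining this with Lemma~\ref{lem:round} and~\eqref{eq:HG}, we get
\[
G(x)+\frac1{128}\sum_ih_i(x_i)^2\ge\E G(a)\ge\sum_i\Bigl(\frac{h_i(x_i)^2}{8}+k_i^2\Bigr)-\frac{7\Delta}{16}.
\]
Since $\frac18-\frac1{128}\ge\frac1{16}$, it follows that $\sum_ih_i^{\Gamma^+}(x_i)^2\le G(x)+\Delta/2$.\qed

\section{Random data}\label{sec:random}

\subsection{Exact supports}
The proof of Theorem~\ref{thm:exact} is an isolation argument of the kind used by Beier and V\"ocking~\cite{bv}. We give it in the original units.

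\paragraph{Proof of Theorem~\ref{thm:exact}.}
Put $\delta=\varepsilon C^2$. Fix $i$ and condition on the entries of $c$ other than $c_i$. Let $v_0$ and $v_1(c_i)$ be the optimal values of~\eqref{eq:miqp} with $z_i=0$ and $z_i=1$, respectively. The first does not depend on $c_i$. The second is concave in $c_i$, and wherever it is differentiable, its derivative is the coordinate $x_i$ of any optimal solution.

In such a solution $\partial f/\partial x_i=0$. Setting $x_i=z_i=0$ therefore shows that $v_0\le v_1-\lambda_i+x_i^2/2$. If $|v_1-v_0|\le\delta$, then $x_i^2\ge2(\lambda_i-\delta)\ge\lambda_{\min}$. A concave function has at most two monotone branches. Hence the set of $c_i$ with $|v_1-v_0|\le\delta$ has length at most $4\delta/\sqrt{\lambda_{\min}}$.

By a union bound, $|v_1-v_0|>\delta$ for every $i$, except with probability at most $4n\delta/(\sigma\sqrt{\lambda_{\min}})$. Outside this exceptional event, all points within $\delta$ of the optimum have the same support. The minimizer is then unique, since $f$ is strictly convex. If also $\|c\|_2\le C$, the output is such a point by Theorem~\ref{thm:main}.\qed

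\subsection{Smaller meshes on arbitrary graphs}
By Theorem~\ref{thm:adaptive}, any bound on $N^\star$ is a bound on the running time. We obtain a second one from the response of the minimizer to a common shift of the data.

\paragraph{Proof of Theorem~\ref{thm:noise}.}
We use the normalized units, in which $\tau L$ is no larger than before. Let $y(\theta)$ be the lexicographically smallest minimizer of $F(x)-\theta\one^\top x$. For $\theta>0$, submodularity gives
\[
F(x)\ge F(x\wedge y(\theta))+F(x\vee y(\theta))-F(y(\theta))\ge F^\star+\theta\sum_i\bigl(x_i-y_i(\theta)\bigr)_+ .
\]
The case $\theta<0$ is symmetric, so for all $\theta$ and $x$,
\begin{equation}\label{eq:tilt}
G(x)\ge\sum_i\bigl(\theta\,(x_i-y_i(\theta))\bigr)_+ .
\end{equation}
Taking $x=y(0)$ shows that $\theta\,(y_i(\theta)-y_i(0))\ge0$.

Coordinatewise optimality gives $\|Qy(\theta)+c-\theta\one\|_\infty\le\tau$. Hence
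\[
y(\theta)=-Q^{-1}(c-\theta\one)+e(c-\theta\one)
\]
for a fixed function $e$ with $\|e\|_\infty\le\kappa_\infty\tau$. Since $y_i(\theta)-y_i(0)$ has a fixed sign, the total variation bound yields
\[
\E|y_i(\theta)-y_i(0)|\le\kappa_\infty(1+2\tau L)\,|\theta| .
\]

Let $J=\lceil\log_2(2n/\bar\Delta)\rceil$, $\Theta=\{\pm2^{-j}:0\le j\le J\}$ and $T=|\Theta|=\mathcal{O}(\log M)$. Define
\[
\chi_i=1+\sum_{\theta\in\Theta}\frac{|y_i(\theta)-y_i(0)|}{|\theta|}.
\]
By Markov's inequality, $\sum_id_i\chi_i=\mathcal{O}(mT\kappa_\infty(1+\tau L)/\rho)$ with probability at least $1-\rho$. Assume this bound, and assume that the original data satisfy $\|c\|_2\le C$.

Take $x\in[-1,1]^n$ and put $t_i=|x_i-y_i(0)|\le2$. If $t_i/(2\chi_i)\ge2^{-J}$, some $\theta\in\Theta$ has the sign of $x_i-y_i(0)$ and satisfies $t_i/(4\chi_i)\le|\theta|\le t_i/(2\chi_i)$. For this $\theta$, the $i$-th term of~\eqref{eq:tilt} is at least $|\theta|(t_i-\chi_i|\theta|)\ge t_i^2/(8\chi_i)$. Otherwise $t_i^2/(8\chi_i)\le2^{-J}$. Averaging~\eqref{eq:tilt} over $\Theta$ gives
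\[
G(x)+\bar\Delta/2\ge\sum_i\frac{t_i^2}{8T\chi_i}.
\]
Apply Lemma~\ref{lem:geo} with $Y_i=\{y_i(0)\}$ and $K_i=8T\chi_i$. By the Cauchy--Schwarz inequality, $\sum_id_i\sqrt{\chi_i}\le(m\sum_id_i\chi_i)^{1/2}$. Therefore
\[
N^\star(\bar\Delta)=\mathcal{O}\Bigl(m\sqrt{\kappa_\infty(1+\tau L)/\rho}\,\log^2M\Bigr),
\]
and Theorem~\ref{thm:adaptive} completes the proof.\qed

\section{Conclusions}
For Stieltjes matrices of bounded condition number, Problem~\eqref{eq:miqp} can be solved to inverse-polynomial accuracy in almost-quadratic time on every sparse graph, and in almost-linear time on graphs of polynomial growth. Neither bound needs small separators. Both follow from the existence of small accurate meshes, together with an algorithm whose running time is almost linear in the size of the smallest one.

The results have three limitations. The running time grows polynomially with $\kappa$. For worst-case data the guarantee is an additive error, so the support is guaranteed to be optimal only when every suboptimal support is worse by more than $\varepsilon C^2$. Finally, the bounds use asymptotically fast flow algorithms, and we report no computational experiments. It remains open whether sparse Stieltjes matrices admit an exact, nearly quadratic algorithm with no dependence on conditioning, as trees do.

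\end{document}
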